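# Three-Layer Polynomial Nets Need More Than Mild Overparametrization on Worst-Case Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Wang and Zhao (2019) showed that a three-layer network with activations $x^p$ and $x^2$ memorizes $n$ randomly perturbed inputs in $\mathbb R^d$ using $O(\sqrt n)$ neurons. For unperturbed inputs with linearly independent tensor powers, their bound is $O(d^p)$. We show that $O(\sqrt n)$ neurons do not suffice without the perturbation, and we determine the worst-case width for all $n$ and $d$, up to a factor depending only on $p$. Its ratio to $\sqrt n$ oscillates as $n$ grows, reaching $\sqrt d$ whenever $n$ is an odd power of $d$. The lower bound holds on well-conditioned categorical data, and a Gaussian first layer matches it.

## 1 Introduction

A network needs $n$ parameters to fit $n$ arbitrary real labels, so a fully connected network needs $\Omega(\sqrt n)$ neurons. Ge, Wang and Zhao (2019) reached this limit with an efficient algorithm. Their network has a frozen random layer of $k$ neurons with activation $x^p$, followed by a trained layer with activation $x^2$. If the inputs receive a small Gaussian perturbation, then $k=O(\sqrt n)$ suffices.

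This network computes a form of degree $2p$. It can therefore fit all labels only if $x_1^{\otimes 2p},\dots,x_n^{\otimes 2p}$ are linearly independent. We call such inputs *admissible*. Ge et al. also give a guarantee for all admissible inputs (their Theorem 6), but it uses $k=O_p(d^p)$, which they note can be far more than $\sqrt n$.

To our knowledge, nothing beyond the elementary bound $k\le n$ has narrowed this gap. In this paper we close it. Neither $\sqrt n$ nor $\min\{n,d^p\}$ is the answer in general.

### 1.1 Our Results

For $1\le n\le d^{2p}$ and odd $s\in\{1,3,\dots,2p-1\}$, define

$$
\Lambda_s=\min\Big\{n^{1/s},\ \big(d^{2p}/n\big)^{1/(2p-s)}\Big\},\qquad K_s=\sqrt{n\Lambda_s},\qquad K(n,d)=\max_{s\text{ odd}}K_s .
$$

We always have $\sqrt n\le K\le\min\{n,\sqrt{nd}\}$, and $K=\sqrt{nd}$ when $n=d^s$ with $s$ odd. For $p=2$ the values are:

| Samples | $n\le d$ | $d\le n\le d^2$ | $d^2\le n\le d^3$ | $d^3\le n\le d^4$ |
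|---|---|---|---|---|
| $K(n,d)$ | $n$ | $n^{1/3}d^{2/3}$ | $n^{2/3}$ | $d^2$ |

Our first result is that this many neurons are necessary.

**Theorem 1 (Informal).** *Some admissible inputs require every first layer of degree $p$ to have $\Omega_p(K)$ neurons, however wide the second layer is. For $d^3\le n\ll d^{2p}$, narrower networks cannot reach 51% training accuracy on random signs, even when all three layers are trained.*

The hard inputs are one-hot encodings of categorical records, and their matrix of tensor powers has smallest singular value at least $e^{-p}$. The formal statement is Theorem 4.

Our second result is that no admissible inputs are harder than these.

**Theorem 2 (Informal).** *For any admissible inputs, a Gaussian first layer with $O_p(K)$ neurons almost surely makes every second-order stationary point fit the labels. For any fixed $\alpha>0$, perturbed gradient descent fits the labels in polynomial time with $n^\alpha K$ neurons.*

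The formal statements are Theorems 5 and 6.

Ge et al. use $2k+2$ neurons in the second layer. At $n=d,d^3,d^5,\dots$ their trained layer must therefore have $\Omega_p(nd)$ weights, as many as a two-layer network with one neuron per sample. Narrowing the second layer does not restore $O(n)$: the optimal number of weights is $\Theta_p(K\sqrt n)$ (Corollary 1). For large $n$ this is $O_p(n)$ only when $n=\Omega_p(d^{2p})$, the regime that their Theorem 6 already covers.

### 1.2 Related Works

**Memorization with $\sqrt n$ Neurons.** Yun, Sra and Jadbabaie (2019) construct ReLU networks of this size for arbitrary distinct inputs. Bombari, Amani and Mondelli (2022) give optimization guarantees at this size, up to logarithms, for independent inputs with Lipschitz concentration. Madden (2024) treats generic inputs and non-polynomial activations. These results do not address bounded degree on worst-case inputs.

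**Polynomial Networks.** Kileel, Trager and Bruna (2019) and Dao and Rodriguez (2026) study the widths at which a polynomial network fills its whole space of forms. In our setting that corresponds to the largest possible $n$, where parameter counting gives the right order.

**Tensor-Structured Random Matrices.** Khatri–Rao subspace embeddings (see Beretta and Musco, 2026) use fresh vectors for each measurement, which here would cost at least $n$ neurons. Bhaskara et al. (2024) show that tensor products of shared random vectors stay robustly independent under an operator of large rank. We instead need such products to detect every element of an arbitrary subspace.

**Techniques.** Our lower bound uses the fact that one factor of a product carries at most half the degree, as do Croot, Lev and Pach (2017) and Efremenko et al. (2018). Lemma 3 is a version of the known fact that generic initial spaces are shifted (Galligo, 1974; Kalai, 2002; Babson and Novik, 2006). We prove it directly and then develop a quantitative form. The determinant potential in Lemma 5 is familiar from linear bandits (Abbasi-Yadkori, Pál and Szepesvári, 2011).

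## 2 Preliminaries

### 2.1 Notations

Throughout, $p\ge1$ is fixed and $q=2p$. Vectors and tensors carry the Euclidean norm, and linear maps carry the operator norm. For $T\in(\mathbb R^d)^{\otimes h}$ we write $T(g_1,\dots,g_h)=\langle T,g_1\otimes\dots\otimes g_h\rangle$. The contraction of the first slot with $g$ is $T(g,\cdot)$.

### 2.2 Network Architecture

The first layer has weights $R\in\mathbb R^{k\times d}$ with rows $r_1,\dots,r_k$, and computes $z_b(x)=(r_b^\top x)^p$. We call it *Gaussian* if the entries of $R$ are independent $\mathcal N(0,1)$. The second layer has weights $W=[w_1,\dots,w_r]$, and the output is

$$
F(x)=\sum_{i=1}^r a_i\big(w_i^\top z(x)\big)^2=z(x)^\top Bz(x),\qquad B=\sum_i a_iw_iw_i^\top .
$$

The loss is $f=\frac1{4n}\sum_j(F(x_j)-y_j)^2$. Our lower bound also covers any *degree-$p$ feature map*, meaning any $z:\mathbb R^d\to\mathbb R^k$ whose coordinates are polynomials of degree at most $p$.

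Let $X$ have columns $x_j^{\otimes q}$ and let $Z$ have columns $z(x_j)^{\otimes2}$. The output vector $(F(x_j))_j$ equals $Z^\top\mathrm{vec}(B)$. So a wide enough second layer fits all labels exactly when $\operatorname{rank}Z=n$.

For the power activation we have $Z=\Phi(R)X$, where

$$
\Phi(R)T=\big(\langle T,r_b^{\otimes p}\otimes r_{b'}^{\otimes p}\rangle\big)_{b,b'\in[k]} .
$$

The entries of $\Phi(R)$ are homogeneous of degree $q$ in $R$, and $\|\Phi(R)\|\le\sum_b\|r_b\|^q\le\|R\|_F^q$.

### 2.3 Training the second layer

We use the following guarantee, which reduces training to a property of $Z$.

**Theorem 3 (Ge et al., 2019, Lemma 1 and Theorem 4).** *Let $r=2k+2$, with half of the $a_i$ equal to $1$ and half equal to $-1$. Suppose $\operatorname{rank}Z=n$. Then every $W$ with $\nabla^2f(W)\succeq0$ has $f(W)=0$.*

*If also $|y_j|\le1$, then perturbed gradient descent with a small ridge penalty reaches $f\le\varepsilon$ with probability $1-\delta$. The number of iterations is polynomial in $n$, $k$, $\max_j\|z(x_j)\|$, $1/\sigma_{\min}(Z)$, $1/\varepsilon$ and $\log(1/\delta)$.*

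## 3 Warm-up: A Training Set that Needs $n^{2/3}$ Neurons

Let $p=2$, and consider records with four categorical fields of sizes $u,u,u,2$. Encode each record by concatenating four one-hot vectors. This gives $n=2u^3$ inputs in dimension $3u+2$. They are admissible, because each record has a quartic monomial that vanishes on all the others.

A quadratic feature is a sum of functions of two fields each. A product of two such functions involves all four fields only if the two pairs are complementary. In that case one pair takes $u^2$ values and the other takes only $2u$. For fixed features, every output therefore has the form

$$
\sum_{b=1}^k z_b^{\{1,2\}}(i_1,i_2)\,\phi_b(i_3,i_4)\ +\ \text{two similar sums}\ +\ \text{terms that omit a field}.
$$

The second layer controls only the small tables $\phi_b$ and the terms that omit a field. Together these have at most $6ku+u^3+6u^2$ entries. Fitting all $2u^3$ labels requires $k\ge u^2/6-u=\Omega(n^{2/3})$.

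The obstruction is that three large fields cannot be divided evenly between two factors.

## 4 Lower Bound for Categorical Data

In general we use $q$ fields, of which an odd number $s$ are *large*. Set $m_t=u$ for $t\le s$ and $m_t=v\le u$ for $t>s$. The table $\prod_t[m_t]$ has $N=u^sv^{q-s}$ cells. We encode the cell $\mathbf i$ as

$$
x_{\mathbf i}=q^{-1/2}\sum_{t=1}^q e_{t,i_t},
$$

where the $e_{t,i}$ are distinct standard basis vectors of $\mathbb R^d$. The count from the warm-up extends as follows.

**Lemma 1.** *Take the inputs to be any set of cells.*

*(a) For every degree-$p$ feature map, $\operatorname{rank}Z\le qN/v+2^qk\sqrt{Nv/u}$.*

*(b) If $s\ge3$, the output vectors obtained as $R$, $W$ and $a$ all vary lie in the image of one polynomial map. This map has degree at most $p+1$ and at most $qN/v+(2^q+q)k\sqrt{Nv/u}$ variables.*

It remains to make $u/v$ as large as $n$ and $d$ allow, which gives $u/v$ of order $\Lambda_s$. Combining part (b) with a count of sign patterns then rules out even approximate memorization.

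**Theorem 4 (Main lower bound).** *For every $p$ and $\eta\in(0,1/2)$ there are $c>0$ and $n_0$ with the following property. Let $n_0\le n\le\lfloor d/q\rfloor^q$, and let $s<q$ be odd. There are $n$ unit vectors in $\mathbb R^d$ with $\sigma_{\min}(X)\ge e^{-p}$ such that, whenever $k\le cK_s$:*

*(a) Every degree-$p$ feature map has $\operatorname{rank}Z\le\eta n$.*

*(b) If $s\ge3$, then with probability at least $1-e^{-\eta^2n}$ over uniform $y\in\{\pm1\}^n$, every choice of $r,R,W,a$ has $y_jF(x_j)\le0$ for at least $(1/2-\eta)n$ indices $j$.*

When $n\ge d^3$ we have $\Lambda_1\le\Lambda_3$, so part (b) applies up to width $cK$. When $n\le d^3$ and $p\ge2$, it applies up to width $cK_3=cn^{2/3}$. The proofs are in Appendix A.

## 5 A Gaussian First Layer Matches the Lower Bound

We now consider arbitrary admissible inputs, which need not have any product structure. Let $L$ be the column space of $X$. It is an $n$-dimensional space of symmetric tensors, and we need $\Phi(R)$ to be injective on it. The omitted proofs are in Appendix B.

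### 5.1 Full rank

Given vectors $g_{t,i}\in\mathbb R^d$ for $t\in[h]$ and $i\in[d]$, write $T(g_{\mathbf i})=T(g_{1,i_1},\dots,g_{h,i_h})$. Define the *hyperbolic cross*

$$
H_h(m)=\{\mathbf i\in[d]^h:\ i_1i_2\cdots i_h\le m\}.
$$

In random coordinates, the entries on a hyperbolic cross determine every tensor of a given subspace.

**Lemma 3.** *Let $L\subseteq(\mathbb R^d)^{\otimes h}$ have dimension at most $m$, and let the $g_{t,i}$ be independent standard Gaussians. Almost surely, no nonzero $T\in L$ has $T(g_{\mathbf i})=0$ for all $\mathbf i\in H_h(m)$.*

The cross is a union of tables with dyadic side lengths, so this reduces arbitrary inputs to tables like those of Section 4. Since our tensors are symmetric, we may divide the fields of each table between the two factors in the most balanced way. The resulting costs add up as geometric series.

**Lemma 4.** *Let $1\le n\le d^q$. For any vectors $g_{t,i}$ there is a matrix $R_0$ with $O_p(K(n,d))$ rows, each a signed sum of $p$ of these vectors, such that every symmetric $T\in(\mathbb R^d)^{\otimes q}$ satisfies*

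$$
\max_{\mathbf i\in H_q(n)}|T(g_{\mathbf i})|\le\|\Phi(R_0)T\| .
$$

**Theorem 5 (Main upper bound).** *There is $C_p$ such that, for any admissible inputs and any $k\ge C_pK(n,d)$, a Gaussian first layer has $\operatorname{rank}Z=n$ almost surely.*

*Proof.* Lemmas 3 and 4 give a matrix $R_0$ for which $\Phi(R_0)$ is injective on $L$. Pad it with zero rows until it has $k$ rows. Then $\det(Z^\top Z)$ is a polynomial in $R$ that is nonzero at $R_0$, so it is nonzero almost everywhere. ∎

Theorems 4 and 5 determine the size of the network. Call the widths $(k,r)$ *sufficient* if every admissible set of $n$ inputs in $\mathbb R^d$ has a degree-$p$ feature map with which $W$ and $a$ can fit all labels.

**Corollary 1.** *For every $1\le n\le\binom{d+q-1}{q}$, the least $k$ among sufficient pairs is $\Theta_p(K)$, and the least $kr$ is $\Theta_p(K\sqrt n)$.*

### 5.2 Smallest singular value

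Efficient training requires an inverse-polynomial bound on $\sigma_{\min}(Z)$. The determinant in the proof above has degree of order $n$, so applying anti-concentration to it gives only an exponentially small bound.

We use the following lemma instead. It says that $J$ random samples of a polynomial matrix control *every* value of that matrix, apart from about a $1/J$ fraction of the directions.

**Lemma 5.** *For all $D,\beta\ge1$ there is $\gamma$ such that the following holds for all $n\ge2$ and $\lambda\in(0,1]$. Let $L$ be a Euclidean space of dimension $m$. For $g\in\mathbb R^N$, let $M(g)$ be a linear map from $L$ to a Euclidean space, with entries that are homogeneous polynomials of degree $D$ in $g$, and with $\|M(g)\|\le\|g\|^D$. Let $g_1,\dots,g_J$ be independent standard Gaussians, and suppose $m,N,J\le n^\beta$.*

*With probability at least $1-n^{-\beta}$, every unit vector $g$ has a subspace $E_g\subseteq M(g)L$ such that $\dim E_g\le\frac mJ\log_2(n^\gamma/\lambda)$ and*

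$$
\operatorname{dist}(M(g)T,E_g)\le n^\gamma\Big(\lambda\|T\|+\max_{j\le J}\|M(g_j)T\|\Big)\qquad\text{for all }T\in L .
$$

Each application loses a polynomial factor, so we can afford only a constant number of them. We therefore work at scales that are a factor $n^\alpha$ apart. The first consequence is a quantitative form of Lemma 3.

**Lemma 6.** *Fix $h\ge0$, $\alpha\in(0,1)$ and $\beta\ge1$. There is $C$ such that the following holds for all large $n$, with $\omega=\lceil n^\alpha\rceil$. Let $d\le n$, and let $L\subseteq(\mathbb R^d)^{\otimes h}$ have dimension $m\le n$. With probability at least $1-n^{-\beta}$ over independent standard Gaussians $g_{t,i}$,*

$$
\|T\|\le n^C\max_{\mathbf i\in H_h(m\omega^{2h})}|T(g_{\mathbf i})|\qquad\text{for all }T\in L .
$$

Lemmas 4 and 6 produce one well-conditioned first layer $R_0$. We then apply Lemma 5 again, with $g=R_0$, to pass from this structured layer to a Gaussian one.

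**Theorem 6 (Efficient training).** *Fix $p$ and $\alpha\in(0,1)$. There is $C$ such that the following holds for $n\ge C$ and any admissible inputs in the unit ball. With probability at least $1-1/n$, a Gaussian first layer of width $k=\lceil n^\alpha K(n,d)\rceil$ satisfies*

$$
\sigma_{\min}(Z)\ge n^{-C}\sigma_{\min}(X),\qquad \max_j\|z(x_j)\|\le n^C .
$$

*By Theorem 3, perturbed gradient descent then fits any labels in $[-1,1]$ to loss $\varepsilon$, with high probability, in $\mathrm{poly}(n,1/\sigma_{\min}(X),1/\varepsilon)$ iterations.*

## 6 Conclusion

The width $O_p(d^p)$ in the deterministic theorem of Ge et al. can be lowered to $K(n,d)$, up to a factor $n^\alpha$ for polynomial running time, and no further. We do not know whether that factor can be removed.

Our hard inputs depend on $p$, and the lower bound says nothing about non-polynomial activations. It remains open whether $O(\sqrt n)$ neurons suffice for all inputs whose tensor powers are already independent at an order well below $2p$.

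## A Omitted Proofs for Section 4

### A.1 Proof of Lemma 1

A monomial of degree at most $p$ involves at most $p$ fields. Assign each monomial, by a fixed rule, to a set $S$ of exactly $p$ fields that contains them. On the table, each feature then decomposes as

$$
z_b(x_{\mathbf i})=\sum_{|S|=p}z_b^S(\mathbf i_S).
$$

Expand $F=\sum_{S,S'}\sum_{b,b'}B_{bb'}z_b^Sz_{b'}^{S'}$. Every term with $S'\ne S^c$ omits some field.

Call $S$ *heavy* if it contains more than half of the large fields. Since $s$ is odd, exactly one of $S$ and $S^c$ is heavy. Setting $\phi_{b,S}=2\sum_{b'}B_{bb'}z_{b'}^{S^c}$, we obtain

$$
F(x_{\mathbf i})=\sum_{t=1}^q\psi_t(\mathbf i_{[q]\setminus t})+\sum_{S\text{ heavy}}\ \sum_{b=1}^k z_b^S(\mathbf i_S)\,\phi_{b,S}(\mathbf i_{S^c})\tag{1}
$$

for some tables $\psi_t$.

Each $\psi_t$ has at most $N/v$ entries. The complement of a heavy set contains at most $(s-1)/2$ large fields, so each $\phi_{b,S}$ has at most

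$$
u^{(s-1)/2}v^{p-(s-1)/2}=\sqrt{Nv/u}
$$

entries. For fixed features, the right side of (1) is linear in the entries of these tables. This proves (a).

For (b), the entries of $z_b^S$ are polynomials of degree at most $p$ in the coordinates of $r_b$ that the inputs use. There are at most $qu$ such coordinates. Treating them as variables too makes (1) a polynomial map of degree at most $p+1$, with at most $kqu$ additional variables. When $s\ge3$ we have $u\le\sqrt{Nv/u}$, which gives the stated count. ∎

### A.2 Choosing the field sizes

**Lemma 2.** *Let $d_0=\lfloor d/q\rfloor$, let $v_0$ be a positive integer, and suppose $v_0^q\le n\le d_0^q$. There are integers $v_0\le v\le u\le d_0$ with $n\le N\le2^qn$ and $u/v\ge c'\Lambda_s$, where $c'>0$ depends only on $p$ and $v_0$.*

*Proof.* Let $v\ge v_0$ be the least integer with $d_0^sv^{q-s}\ge n$. Then let $u\ge v$ be the least integer with $u^sv^{q-s}\ge n$. Both are at most $d_0$.

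Suppose first that $v=v_0$. If $u=v_0$, then $N=v_0^q\le n$. Otherwise the minimality of $u$ gives $N\le2^sn$. In both cases $(u/v)^s=N/v_0^q\ge n/v_0^q$, so $u/v\ge v_0^{-q}n^{1/s}$.

Now suppose that $v>v_0$. The minimality of $v$ gives $v\le2(n/d_0^s)^{1/(q-s)}$. Hence $N\le d_0^sv^{q-s}\le2^qn$, and $u^s\ge n/v^{q-s}\ge2^{-q}d_0^s$. Therefore

$$
u/v\ge2^{-q-1}(d_0^q/n)^{1/(q-s)} .
$$

The claim follows because $d_0\ge d/(2q)$. ∎

### A.3 Proof of Theorem 4

Choose $\theta\in(0,\eta]$ so small that $(8e(p+1)/\theta)^\theta\le e^{\eta^2}$. Put $v_0=\lceil2^{q+1}q/\theta\rceil$ and $n_0=v_0^q$. Take $u,v$ from Lemma 2, and let the inputs be any $n$ cells of the table. They are unit vectors and use at most $qu\le d$ coordinates.

Each input $x_{\mathbf i}$ has $q!$ rows of $X$ indexed by the orderings of its $q$ nonzero coordinates. These rows equal $q^{-q/2}$ in its own column and vanish in every other column. Thus $X^\top X\succeq q!\,q^{-q}I\succeq e^{-q}I$, so $\sigma_{\min}(X)\ge e^{-p}$.

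By Lemma 2,

$$
qN/v\le\theta n/2,\qquad \sqrt{Nv/u}\le\sqrt{2^q/c'}\cdot n/K_s .
$$

For small enough $c$, both counts in Lemma 1 are therefore at most $\theta n$. This proves (a).

For (b) we use the theorem of Warren (1968), in the form given by Goldberg and Jerrum (1995): $n$ real polynomials of degree at most $D$ in $P\le n$ variables take at most $(8eDn/P)^P$ sign vectors in $\{-1,0,1\}^n$.

This bound increases with $P$ on $[1,n]$. So all networks together produce at most $(8e(p+1)/\theta)^{\theta n}\le e^{\eta^2n}$ sign vectors. By Hoeffding's inequality, a fixed sign vector agrees with $y$ in more than $(1/2+\eta)n$ places with probability at most $e^{-2\eta^2n}$. A union bound finishes the proof. ∎

## B Omitted Proofs for Section 5

### B.1 Proof of Lemma 3

We induct on $h$. The claim is immediate if $m<1$, since then $L=0$. It is also immediate if $h=0$ and $m\ge1$, since then $T$ is a scalar and the cross consists of the empty tuple.

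Write $g_i=g_{1,i}$, and define

$$
L_i=\{T\in L:T(g_j,\cdot)=0\text{ for all }j\le i\},\qquad \rho_i=\max_g\ \dim\{T(g,\cdot):T\in L_{i-1}\}.
$$

The sequence $\rho_i$ is nonincreasing. Given $g_1,\dots,g_{i-1}$, the maximum is attained wherever a certain nonzero minor does not vanish. So $g_i$ attains it almost surely, and $\dim L_{i-1}-\dim L_i=\rho_i$. Summing gives $i\rho_i\le m$.

Condition on $g_1,\dots,g_d$. For each $i$, apply the induction hypothesis with the bound $m/i$ to the space $\{T(g_i,\cdot):T\in L_{i-1}\}$.

Suppose $T\in L$ vanishes on $H_h(m)$. Then $T(g_i,\cdot)$ vanishes on $H_{h-1}(m/i)$, so $T\in L_{i-1}$ implies $T\in L_i$. Hence $T\in L_d$, which is zero because $g_1,\dots,g_d$ almost surely form a basis. ∎

### B.2 Proof of Lemma 4

Let $S$ be a set of $p$ slots. By polarization, the symmetrization of $\bigotimes_{t\in S}g_{t,i_t}$ equals

$$
\frac1{2^pp!}\sum_{\epsilon\in\{\pm1\}^S}\Big(\prod_{t\in S}\epsilon_t\Big)\Big(\sum_{t\in S}\epsilon_tg_{t,i_t}\Big)^{\otimes p}.
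$$

Suppose $R_0$ contains these signed sums for both $S$ and $S^c$. For symmetric $T$, the number $T(g_{\mathbf i})$ is then a combination of entries of $\Phi(R_0)T$ whose coefficients have absolute sum at most $1$. It remains to choose $S$ for each $\mathbf i\in H_q(n)$ so that few rows are needed.

If $n>d^{q-1}$, we always take $S=[p]$. This needs at most $2^{p+1}d^p$ rows, and $K\ge K_{q-1}=d^p$. From now on assume $n\le d^{q-1}$.

**Choosing the split.** Define the *type* $\nu$ of $\mathbf i$ by $\nu_t=\lfloor\log_2i_t\rfloor$. Write $\nu(S)=\sum_{t\in S}\nu_t$ and $|\nu|=\nu([q])\le\log_2n$. We use one set $S$ for each type, at a cost of at most $2^p(2^{\nu(S)}+2^{\nu(S^c)})$ rows.

Up to a factor $q!$, it suffices to count types with $\nu_1\ge\dots\ge\nu_q$. Put $\nu_0=\lfloor\log_2d\rfloor$, $\nu_{q+1}=0$ and $\Delta_t=\nu_t-\nu_{t+1}\ge0$.

Go through the pairs of slots $(1,2),(3,4),\dots$. Give the larger member of each pair to the side with the smaller current sum, and the other member to the other side. The difference between the two sums never exceeds the largest gap within a pair. So for some odd $s$, both $\nu(S)$ and $\nu(S^c)$ are at most $(|\nu|+\Delta_s)/2$. It is therefore enough to prove, for each odd $s$, that

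$$
\Sigma_s:=\sum_{\nu\text{ sorted}}2^{(|\nu|+\Delta_s)/2}=O_p(K_s).
$$

**First bound.** The identity $|\nu|=\sum_{t=1}^qt\Delta_t$ shows that $\nu$ is determined by $|\nu|$ and the gaps $\Delta_t$ with $1\le t\le q$, $t\ne s$. It also gives

$$
|\nu|+\Delta_s\le\Big(1+\frac1s\Big)|\nu|-\frac1q\sum_{1\le t\le q,\ t\ne s}\Delta_t .
$$

Summing geometric series over these gaps and over $|\nu|\le\log_2n$ gives $\Sigma_s=O_p(\sqrt{n\cdot n^{1/s}})$. This settles $s=q-1$, because $n\le d^{q-1}$.

**Second bound.** Let $s\le q-3$. The identity $q\nu_0-|\nu|=\sum_{t=0}^{q-1}(q-t)\Delta_t$ shows that $\nu$ is determined by $|\nu|$ and the gaps with $0\le t<q$, $t\ne s$. It also gives

$$
|\nu|+\Delta_s\le\Big(1-\frac1{q-s}\Big)|\nu|+\frac{q\nu_0}{q-s}-\frac1q\sum_{0\le t<q,\ t\ne s}\Delta_t .
$$

The coefficient of $|\nu|$ is at least $2/3$, so the same summation gives $\Sigma_s=O_p\big(\sqrt{n\,(d^q/n)^{1/(q-s)}}\big)$. The smaller of the two bounds is $O_p(K_s)$. ∎

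### B.3 Proof of Corollary 1

Admissible sets exist throughout the stated range, because $q$-th tensor powers span the symmetric tensors.

**Lower bound on $k$.** In the range of Theorem 4, part (a) gives $k=\Omega_p(K)$. Outside that range, either $n$ or $d^q/n$ is $O_p(1)$, so $K=O_p(\sqrt n)$. The bound then follows from $\operatorname{rank}Z\le k^2$.

**Lower bound on $r$.** Let $m\le d$ be the least integer with $\binom{m+q-1}{q}\ge n$, so that $m=O_p(n^{1/q})$. Choose $n$ admissible inputs in an $m$-dimensional subspace. On it, each $w_i^\top z$ is a polynomial with $O_p(\sqrt n)$ coefficients. The output vector is thus a polynomial function of $O_p(r\sqrt n)$ variables. It can cover $\mathbb R^n$ only if $r=\Omega_p(\sqrt n)$.

**Upper bound.** Take the first layer from Theorem 5. Any labels are then fitted by some $B=B_+-B_-$ with $B_\pm\succeq0$. By Barvinok (1995) and Pataki (1998), a system of $n$ linear equations with a positive semidefinite solution has one of rank at most $\sqrt{2n}$. Apply this to $B_+$ and to $B_-$, preserving the values $z(x_j)^\top B_\pm z(x_j)$. Then $r=2\lfloor\sqrt{2n}\rfloor$ suffices. ∎

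### B.4 Proof of Lemma 5

Assume $m\ge1$. Put $\delta=n^{-\beta}$, $\theta=\delta/(2DmJ)$ and $\Gamma=2\theta^{-D}$, and define

$$
A_j=\lambda^2I+\sum_{i\le j}M(g_i)^\top M(g_i).
$$

Let $\rho_j$ be the maximum, over unit vectors $g$, of the number of singular values of $M(g)A_j^{-1/2}$ that exceed $\Gamma$. Since $A_j$ increases with $j$, the sequence $\rho_j$ is nonincreasing.

**One sample.** Condition on $g_1,\dots,g_j$. We claim that, with probability at least $1-\delta/(2J)$,

$$
\det A_{j+1}\ge4^{\rho_j}\det A_j .\tag{2}
$$

This is clear if $\rho:=\rho_j$ is zero. Otherwise let $g^*$ attain the maximum. Let the columns of $U$ and $V$ be the top $\rho$ left and right singular vectors of $M(g^*)A_j^{-1/2}$. The polynomial

$$
P(g)=\det\big(U^\top M(g)A_j^{-1/2}V\big)
$$

is homogeneous of degree $D\rho$, and $|P(g^*)|\ge\Gamma^\rho$.

Write $g_{j+1}=\xi g^*+g^\perp$ with $g^\perp\perp g^*$, and condition on $g^\perp$. As a polynomial in the standard Gaussian $\xi$, the value $P(g_{j+1})$ has degree $D\rho$ and leading coefficient $P(g^*)$. The probability that $\xi$ lies within $\theta$ of one of its complex roots is at most $D\rho\theta\le\delta/(2J)$. Otherwise $|P(g_{j+1})|\ge\Gamma^\rho\theta^{D\rho}=2^\rho$.

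Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M(g_{j+1})A_j^{-1/2}$. Then

$$
\frac{\det A_{j+1}}{\det A_j}=\prod_l(1+\sigma_l^2)\ge\prod_{l\le\rho}\sigma_l^2\ge P(g_{j+1})^2,
$$

which proves (2).

**All samples.** By Markov's inequality, $\sum_j\|g_j\|^2\le2JN/\delta$ with probability at least $1-\delta/2$. In that case $\|A_J\|\le1+(2JN/\delta)^D$. Choose $\gamma=\gamma(D,\beta)$ so that this bound is at most $n^{2\gamma}$ and $\Gamma\sqrt J\le n^\gamma$. With probability at least $1-\delta$, multiplying (2) over $j<J$ gives

$$
4^{J\rho_J}\le\det A_J/\det A_0\le(n^\gamma/\lambda)^{2m}.
$$

Hence $\rho_J\le\frac mJ\log_2(n^\gamma/\lambda)$.

Let $E_g$ be the span of the left singular vectors of $M(g)A_J^{-1/2}$ whose singular values exceed $\Gamma$. It lies in $M(g)L$ and has dimension at most $\rho_J$. Finally,

$$
\operatorname{dist}(M(g)T,E_g)\le\Gamma\|A_J^{1/2}T\|\le\Gamma\Big(\lambda\|T\|+\sqrt J\max_j\|M(g_j)T\|\Big).\qquad∎
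$$

### B.5 Proof of Lemma 6

We induct on $h$. The cases $h=0$ and $m=0$ are immediate, with an empty maximum read as zero.

Write $g_i=g_{1,i}$, and let $\mu(T)$ be the maximum in the statement. We use a parameter $\lambda=n^{-O(1)}$ that is fixed at the end. The exponents $\gamma,C',C_1,C_2,C_3$ below depend only on $h,\alpha,\beta$, and not on $\lambda$. For large $n$ we have $\log_2(n^\gamma/\lambda)\le\omega$.

**Two standard events.** For large $n$, each of the following fails with probability at most $n^{-\beta-1}$:

- All $\|g_{t,i}\|\le n$.
- The matrix $G=[g_1,\dots,g_d]$ has $\sigma_{\min}(G)\ge n^{-\beta-3}$.

For the second, the distance from each column to the span of the others is distributed as $|\mathcal N(0,1)|$. Moreover, $\sigma_{\min}(G)$ is at least the smallest of these distances divided by $\sqrt d$.

**Each slice is close to a small subspace.** Define the *level* of $i\in[d]$ as the least $l\ge0$ with $i\le\omega^l$. Levels are at most $\ell=\lceil1/\alpha\rceil$. Let $Q_l(T)$ be the maximum of $\|T(g_i,\cdot)\|$ over indices of level at most $l$, and let $Q_{-1}=0$.

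For each level $l\ge1$ that occurs, apply Lemma 5 to $M(g)T=T(g,\cdot)$, with exponent $\beta+1$ and samples $g_1,\dots,g_{\omega^{l-1}}$. For $i$ of level $l$, let $E_i$ be the subspace that it assigns to $g_i/\|g_i\|$. Also let $E_1=M(g_1)L$. Then every $i$ of level $l\ge0$ satisfies

$$
\dim E_i\le\min\{m,\ m\omega^2/i\},\qquad \operatorname{dist}(T(g_i,\cdot),E_i)\le n^{\gamma+1}\big(\lambda\|T\|+Q_{l-1}(T)\big)\tag{3}
$$

for all $T\in L$.

**Applying the induction hypothesis.** The spaces $E_i$ depend only on $g_1,\dots,g_d$. Condition on these vectors, and apply the induction hypothesis to each $E_i$ with exponent $\beta+2$. Let $C'$ be the resulting constant. All $d$ applications succeed except with probability $n^{-\beta-1}$.

The application to $E_i$ uses tuples in $H_{h-1}(\omega^{2h-2}\dim E_i)$. By (3), prefixing such a tuple with $i$ gives a tuple in $H_h(m\omega^{2h})$.

Write $T(g_i,\cdot)=T'+T''$ with $T'\in E_i$ and $T''\perp E_i$. On each of these tuples, $T'$ has absolute value at most $\mu(T)+n^{h-1}\|T''\|$. Hence

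$$
\|T(g_i,\cdot)\|\le\|T''\|+n^{C'}\big(\mu(T)+n^{h-1}\|T''\|\big).
$$

Together with (3), this gives

$$
Q_l(T)\le n^{C_1}\big(\mu(T)+\lambda\|T\|+Q_{l-1}(T)\big).
$$

There are only $\ell+1$ levels, so $Q_\ell(T)\le n^{C_2}(\mu(T)+\lambda\|T\|)$. It follows that

$$
\|T\|\le\frac{\sqrt d\,Q_\ell(T)}{\sigma_{\min}(G)}\le n^{C_3}\big(\mu(T)+\lambda\|T\|\big).
$$

Taking $\lambda=n^{-C_3}/2$ gives $\|T\|\le2n^{C_3}\mu(T)$. The total failure probability is at most $(\ell+3)n^{-\beta-1}\le n^{-\beta}$. ∎

### B.6 Proof of Theorem 6

Since $K\le n$, we have $k\le n^2$. Restrict the inputs and the rows of $R$ to the span of the inputs. The rows remain standard Gaussians, $Z$ and $\sigma_{\min}(X)$ are unchanged, and $K$ does not increase. So we may assume that $d\le n$ and $n^\alpha K\le k\le n^2$.

By Markov's inequality, $\|R\|_F^2\le n^5$ except with probability $n^{-2}$. On this event, $\|\Phi(R)\|$ and all $\|z(x_j)\|$ are bounded by fixed powers of $n$.

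Put $\alpha'=\alpha/(2q+3)$, $\omega=\lceil n^{\alpha'}\rceil$ and $\ell=\lceil1/\alpha'\rceil+1$. Let $L$ be the column space of $X$.

**A well-conditioned first layer exists.** Apply Lemma 6 to $L$ with $h=q$ and $\alpha'$. Fix vectors $g_{t,i}$ of norm at most $n$ for which its conclusion holds.

Let $n'=\min\{n\omega^{2q},d^q\}$. Then $H_q(n')=H_q(n\omega^{2q})$, and the definition of $K$ gives $K(n',d)\le\omega^{2q}K(n,d)$. Lemma 4 therefore yields a matrix $R_0$ with $k_0=O_p(\omega^{2q}K)$ rows, each of norm at most $pn$. After rescaling it so that $\|R_0\|_F=1$, we have, for a constant $C_0$,

$$
\|T\|\le n^{C_0}\|\Phi(R_0)T\|\qquad\text{for all }T\in L .\tag{4}
$$

**Passing to Gaussian weights.** For large $n$ we have $\ell\omega^2k_0\le k$. So $R$ contains $\ell$ disjoint groups of rows, each consisting of $\omega^2$ blocks of $k_0$ rows. As before, $\lambda=n^{-O(1)}$ is fixed at the end, and $\log_2(n^\gamma/\lambda)\le\omega$ for large $n$.

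We construct subspaces $L=L_0\supseteq L_1\supseteq\dots\supseteq L_\ell$, where $L_l$ depends only on the first $l$ groups. Given $L_{l-1}$, apply Lemma 5 to $\Phi$ restricted to $L_{l-1}$. Use the blocks of group $l$ as the samples, with $D=q$, $N=k_0d$, $J=\omega^2$, and a constant $\beta\ge2$ such that $N,J\le n^\beta$. Take $g=R_0$ and set

$$
L_l=\{T\in L_{l-1}:\Phi(R_0)T\in E_{R_0}\}.
$$

By (4), $\Phi(R_0)$ maps $L_l$ bijectively onto $E_{R_0}$. So $\dim L_l\le\dim L_{l-1}/\omega$, and hence $L_\ell=0$.

Every block $R'$ of $R$ satisfies $\|\Phi(R')T\|\le\|\Phi(R)T\|$. Lemma 5 and (4) therefore give

$$
\operatorname{dist}(T,L_l)\le n^{C_0+\gamma}\big(\lambda\|T\|+\|\Phi(R)T\|\big)\qquad\text{for all }T\in L_{l-1}.\tag{5}
$$

Now fix $T\in L$. Let $T_0=T$, let $T_l$ be the orthogonal projection of $T_{l-1}$ onto $L_l$, and put $\epsilon_l=\|T-T_l\|$. Then $\|T_l\|\le\|T\|$, $\epsilon_0=0$ and $\epsilon_\ell=\|T\|$. Applying (5) to $T_{l-1}$ gives

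$$
\epsilon_l\le\epsilon_{l-1}+n^{C_0+\gamma}\big(\lambda\|T\|+\|\Phi(R)T\|+\|\Phi(R)\|\,\epsilon_{l-1}\big).
$$

Since $\ell$ is a constant, iterating yields $\|T\|\le n^{C_4}(\lambda\|T\|+\|\Phi(R)T\|)$, where $C_4$ does not depend on $\lambda$. Take $\lambda=n^{-C_4}/2$. Then every $c\in\mathbb R^n$ satisfies

$$
\|Zc\|=\|\Phi(R)Xc\|\ge\tfrac12n^{-C_4}\,\sigma_{\min}(X)\,\|c\| .
$$

The total failure probability is at most $(\ell+1)n^{-2}\le1/n$. ∎
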